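# Sampling mismatch: the minimax risk of any measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomography suffers from *sampling mismatch*: states that are far apart in relative entropy can produce nearly identical data. We determine what this costs for an arbitrary repeated measurement. For every dimension $d$, every sample size $N$ and every convex set of states, the minimax relative entropy risk equals a simple packing quantity, up to a power of $\log d$. That quantity is the largest separation achieved by any number $m$ of states whose single-sample outcome distributions lie within squared Hellinger distance $(\log m)/N$ of one another. Fano's lower bound is therefore always nearly attained. The same formula governs trace distance. It follows that Fisher information determines the minimax risk, up to logarithms, even when $N$ is far too small for asymptotic theory, and that one estimator is nearly minimax around every state at once.

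---

A tomography experiment measures $N$ copies of an unknown state $\rho$ and turns the outcomes into an estimate $\hat\rho$. The hardware usually dictates the measurement. So the practical question is how accurate *any* estimator can be, with this measurement and this many samples. Ferrie and Blume-Kohout [1] asked it for relative entropy. For a qubit, they proved lower bounds of order $N^{-1/2}$ for discrete measurements and $(N\log N)^{-1/2}$ for the uniform measurement, and they computed minimax estimators numerically. They attributed the slow convergence to sampling mismatch: error is judged in one geometry, while the data are governed by another.

Later work has mostly treated one measurement, or one class of measurements, at a time [2–6]. General answers are known in special regimes:

- at very high precision, where Fisher information suffices [7];
- when the error metric matches the data [8, 9];
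- when only one linear functional is wanted [10];
- for Gaussian noise and special symmetric parameter sets [11].

For an arbitrary convex model, the best general upper and lower bounds known to us can differ by a factor as large as the number of parameters [12]. For $n$ qubits that is $4^n$.

This Letter reduces the gap to a polynomial in $n$, for every repeated measurement and every $N$. The answer involves only pairwise distances between states. We also show that it cannot be made exact, because some logarithmic factor is unavoidable.

**Prerequisites:** The state lies in a compact convex set $K$ of $d\times d$ density matrices, $d\ge2$. Each sample is measured with the same POVM, whose outcome has probability density $p_\rho(x)=\operatorname{Tr}E_x\rho$. The POVM may be discrete or continuous, noisy, or informationally incomplete. A randomly chosen setting counts as part of the outcome. We use only that $E_x\succeq0$ and that $p_\rho$ is normalized for $\rho\in K$, so process tomography on Choi states is included.

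To allow any mismatch, we fix a channel $\Lambda$ with finite-dimensional output and use the error

$$D(\rho:\sigma)=\operatorname{Tr}\,\Lambda(\rho)\,[\log\Lambda(\rho)-\log\Lambda(\sigma)].$$

The identity channel gives full tomography. Other choices describe estimating a subsystem or predicting a different measurement. Estimators take values in $K$, and the minimax risk is

$$R_N=\inf_{\hat\rho}\ \sup_{\rho\in K}\ \mathbb E_\rho\, D(\rho:\hat\rho).$$

Two symmetric distances matter. The squared Hellinger distance says how well one sample distinguishes two states, and the Jensen–Shannon divergence says how costly it is to confuse them:

$$h^2(\rho,\sigma)=\int(\sqrt{p_\rho}-\sqrt{p_\sigma})^2,\qquad J(\rho,\sigma)=\tfrac12D\big(\rho:\tfrac{\rho+\sigma}2\big)+\tfrac12D\big(\sigma:\tfrac{\rho+\sigma}2\big).$$

Logarithms are natural and $L=\log(ed)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

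**Minimax risk:** For $\nu>0$, define the *packing modulus*

$$\mathcal E(\nu)=\sup\Big\{\min_{i\ne j}J(\rho_i,\rho_j)\ :\ m\ge2,\ \ \rho_1,\dots,\rho_m\in K,\ \ \nu\max_{i,j}h^2(\rho_i,\rho_j)\le\log m\Big\}.\tag{1}$$

Our main result is that this quantity gives the minimax risk.

**Theorem 1.** *For every $d$, $K$, POVM, $\Lambda$ and $N\ge1$,*

$$\tfrac18\,\mathcal E(20LN)\ \le\ R_N\ \le\ CL^2\,\mathcal E\big(N/(CL)\big),\tag{2}$$

*and consequently*

$$cL^{-2}\,\mathcal E(N)\ \le\ R_N\ \le\ CL^4\,\mathcal E(N).\tag{3}$$

The lower bound is Fano's argument: the data cannot identify one of $m$ states if they carry much less than $\log m$ nats. The upper bound is the new part. It says that this is essentially the *only* obstruction to accurate tomography. To prove that a good estimator exists, it is enough to rule out such packings.

The same holds for other error metrics. For a seminorm $\|\cdot\|$, let $R_N^*$ be the minimax value of $\mathbb E\|\rho-\hat\rho\|$. Define $\mathcal E^*$ by Eq. (1), with $\|\rho_i-\rho_j\|$ in place of $J$.

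**Theorem 2.** *For the trace norm,*

$$cL^{-1}\,\mathcal E^*(N)\ \le\ R^*_N\ \le\ CL^3\,\mathcal E^*(N).\tag{4}$$

*For an arbitrary seminorm, Eq. (4) holds with $e^{C\sqrt L}=d^{o(1)}$ in place of $CL^3$.*

The second statement covers the operator norm, the diamond norm, and the largest error over any bounded set of observables.

Theorem 1 has three notable consequences.

*Fisher information controls finite samples.* Let $F_\omega(\Delta)=\int p_\Delta^2/p_\omega$ be the Fisher information at $\omega$ in the direction $\Delta$. Since $p+q\le(\sqrt p+\sqrt q)^2\le2(p+q)$,

$$\tfrac14F_{(\rho+\sigma)/2}(\rho-\sigma)\le h^2(\rho,\sigma)\le\tfrac12F_{(\rho+\sigma)/2}(\rho-\sigma).\tag{5}$$

Suppose one measurement has at least the Fisher information of another throughout $K$. By Eqs. (3) and (5) and Lemma 4 below, its minimax risk is at most $CL^6$ times the other's. This holds for every $\Lambda$ and every $N$, even if neither measurement can simulate the other.

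*In fixed dimension, two states suffice.* Let $\mathcal E_2$ be the supremum in Eq. (1) restricted to $m=2$. This corresponds to the bimodal priors of Ref. [1]. Appendix A shows that

$$\mathcal E_2\le\mathcal E\le Cd^2L\,\mathcal E_2.\tag{6}$$

So for a qubit, the best bimodal prior is tight up to an absolute constant, for every POVM and every $N$. For example, the uniform POVM has $R_N\asymp(N\log N)^{-1/2}$ on a qubit, but $R_N\asymp N^{-2/3}$ on a rebit. In high dimension, large $m$ is essential. Even for a noiseless $d$-sided die, two states give only $1/N$, while the risk is of order $d/N$.

*Mismatch can be worse than $N^{-1/2}$.* Suppose the coherence between one level and the rest is seen with small visibility $v$. Appendix F evaluates Eq. (1) for an informationally complete measurement of this kind. Up to powers of $L$,

$$R_N\approx\big(d/(v^2N)\big)^{1/3}\qquad\text{for}\quad d/v^2\le N\le d^4/v^2.\tag{7}$$

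The calculation never constructs an estimator. The same appendix gives a problem with $R_N\ge cL\,\mathcal E(N)$, so the logarithm in Eq. (3) cannot be removed altogether.

**Estimators:** The upper bound uses the two tools that Ref. [1] used for numerics. By minimax–Bayes duality, it suffices to bound the Bayes risk of every prior. And since relative entropy is a Bregman divergence, conditional means are optimal estimates. We add a third fact: because the Born rule is linear, a random state looks exactly like its mean for a *single* sample.

Imagine an assistant who knows $\rho$ and sends a hint $U$, with entropy $H$, that pins it down accurately. The next $n$ outcomes reveal at most $H$ nats about $U$ in total, so one of them reveals at most $H/n$. Just before that outcome, compare the posterior mean given the hint with the posterior mean without it. By linearity, these two states are within average squared Hellinger distance $H/n$. By Eq. (1), the first can then be described, given the second, to accuracy $\mathcal E(\nu)$ with about $\nu H/n$ nats.

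That description is a new hint. If $n$ is a large multiple of $\nu$, it is half as long as the old one. The Bregman property makes the errors of successive hints add. A rough first estimate provides a hint of length polynomial in $d$, so after $O(\log d)$ halvings the assistant is no longer needed.

Applying the chain rule to a quantized parameter is an idea from density estimation [9] and from the analysis of Thompson sampling [13]. The new step is to re-encode the conditional mean repeatedly. Hedging [14] also plays a role: we replace each codeword by the nearby state of largest determinant, which turns closeness in $J$ into closeness in $D$.

**Improving on minimax:** Ref. [1] observed that minimax estimators can be needlessly inaccurate on easy states. This can be avoided for any measurement. Let

$$K_\rho=\{\sigma\in K:\ Nh^2(\rho,\sigma)\le C_*d^2L\},$$

where $C_*$ is a suitable absolute constant. Let $R_N(K_\rho)$ be the minimax risk of someone told in advance that the state lies in $K_\rho$.

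**Theorem 3.** *For $N\ge2$, there is one estimator whose risk at every $\rho\in K$ is at most $CL^6R_N(K_\rho)$.*

This estimator is nearly minimax. If the POVM is informationally complete, $K_\rho$ has diameter $O(N^{-1/2})$, so the risk is also $O(1/N)$ at every fixed full-rank state.

These results have limits. They assume a convex set of states and a repeated single-copy measurement. They do not cover rank constraints or adaptive protocols. We do not claim that the estimators, or $\mathcal E$ itself, can be computed efficiently, or that the powers of $L$ are optimal.

---

## Appendix A: The geometry of the two distances

We use the following known facts. Both $h^2$ and $J$ are continuous and jointly convex. Both $h$ and $\sqrt J$ obey the triangle inequality, the latter by Ref. [15]. The midpoint minimizes $\frac12D(\rho:\cdot)+\frac12D(\sigma:\cdot)$, so $J(\rho,\sigma)\le\frac12D(\rho:\sigma)$. The classical relative entropy satisfies [4, Props. 2.11 and 2.12]

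$$\mathrm{KL}(p\|q)\ge h^2(p,q),\qquad \mathrm{KL}(p\|q)\le(2+\log\lambda)\,h^2(p,q)\quad\text{if }p\le\lambda q.\tag{8}$$

**Lemma 1.** *Every nonempty compact convex set $T$ of states contains a state $\omega$, called its hedged point, with $\rho\preceq d\,\omega$ for all $\rho\in T$.*

*Proof.* Restrict to the joint support of $T$ and let $\omega$ maximize the determinant. The derivative of $\log\det$ toward $\rho$ is nonpositive, so $\operatorname{Tr}\omega^{-1}\rho\le d$. Hence $\omega^{-1/2}\rho\,\omega^{-1/2}\preceq d$. ∎

The Hessian of $\operatorname{Tr}\omega\log\omega$ is

$$Q_\omega(\Delta)=\int_0^\infty\operatorname{Tr}\big[\big((\omega+s)^{-1}\Delta\big)^2\big]\,ds.$$

It decreases when $\omega$ increases in the operator order, and $Q_{a\omega}=Q_\omega/a$.

**Lemma 2.**

*(a) For $\Lambda=\mathrm{id}$, $\ \frac18Q_{\rho+\sigma}(\rho-\sigma)\le J(\rho,\sigma)\le\frac12Q_{\rho+\sigma}(\rho-\sigma)$.*

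*(b) If $\rho\preceq\lambda\sigma$, then $D(\rho:\sigma)\le8[1+\log(1+\lambda)]\,J(\rho,\sigma)$.*

*(c) There is an absolute $c_0>0$ with the following property. If $J(\rho,\sigma)\ge\delta$ and $J(\rho,\tau),J(\sigma,\tau)\le4\delta$, then for $0<t\le1$,*

$$J\big(t\rho+(1-t)\tau,\ t\sigma+(1-t)\tau\big)\ge c_0t^2\delta.$$

*Proof.* Since $\Lambda$ is linear and positive, we may take $\Lambda=\mathrm{id}$. Put $\Delta=\rho-\sigma$, $\sigma_u=\sigma+u\Delta$ and $q=Q_{\rho+\sigma}(\Delta)$. Taylor's formula gives

$$J(\rho,\sigma)=\tfrac12\int_0^1\min(u,1-u)\,Q_{\sigma_u}(\Delta)\,du,\qquad D(\rho:\sigma)=\int_0^1(1-u)\,Q_{\sigma_u}(\Delta)\,du.$$

Part (a) follows from $\min(u,1-u)(\rho+\sigma)\preceq\sigma_u\preceq\rho+\sigma$.

In part (b) we also have $\sigma_u\succeq\frac{1-u}{1+\lambda}(\rho+\sigma)$. Thus $(1-u)Q_{\sigma_u}(\Delta)\le q\min(1+\lambda,1/u)$. Integrating and using $q\le8J$ proves (b).

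For part (c), let $\bar\rho=(\rho+\sigma)/2$. For $s>0$ put

$$W=(\bar\rho+s)^{-1/2},\qquad A=W\Delta W,\qquad B=W(\tau+s)W.$$

Then $\|A\|\le2$. Work in an eigenbasis of $B$, with eigenvalues $b_i$. Integrating $\log\det(\cdot+s)$ over $s$, as in Ref. [15], gives

$$\int_0^\infty\sum_i\log\frac{1+b_i}{2\sqrt{b_i}}\,ds=J(\bar\rho,\tau)\le4\delta.$$

Fix $b>1$ with $\log\frac{1+b}{2\sqrt b}=16$, and let $n(s)$ count the $b_i$ that exceed $b$. Every summand is nonnegative, so $\int n(s)\,ds\le\delta/4$. The corresponding rows and columns contribute at most $8n(s)$ to $\operatorname{Tr}A^2$. Therefore

$$\operatorname{Tr}A^2\le8n(s)+(1+b)^2\sum_{i,j}\frac{|A_{ij}|^2}{(1+b_i)(1+b_j)}.$$

The last sum equals $\operatorname{Tr}[((\bar\rho+\tau+2s)^{-1}\Delta)^2]$. Integrating over $s$ and using (a),

$$4\delta\le Q_{\bar\rho}(\Delta)\le2\delta+\tfrac12(1+b)^2Q_{\bar\rho+\tau}(\Delta).$$

The two shrunken states sum to at most $2(\bar\rho+\tau)$. By (a), their divergence is at least $t^2Q_{\bar\rho+\tau}(\Delta)/16\ge t^2\delta/[4(1+b)^2]$. ∎

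From now on, "dist" means either $\sqrt J$ or the distance given by a seminorm. We write $\varepsilon(\nu)$ for $\sqrt{\mathcal E(\nu)}$ or $\mathcal E^*(\nu)$, respectively.

**Lemma 3.** *For all $\rho,\sigma\in K$, $\ \mathrm{dist}^2(\rho,\sigma)\le10\,[1+\nu h^2(\rho,\sigma)]\,\varepsilon(\nu)^2$. This remains true if $\varepsilon$ is defined using only $m=2$.*

*Proof.* Along the segment $p_u=(1-u)p_\sigma+up_\rho$,

$$|\partial_u\sqrt{p_u}|\le\tfrac12\,|\sqrt{p_\rho}-\sqrt{p_\sigma}|\,\big(u^{-1/2}+(1-u)^{-1/2}\big).$$

So the segment has Hellinger length at most $2h(\rho,\sigma)$. Cut it into at most $1+3\sqrt\nu\,h(\rho,\sigma)$ pieces, each with $\nu h^2\le\log2$. The endpoints of each piece are within distance $\varepsilon(\nu)$. Now use the triangle inequality and $(1+3x)^2\le10(1+x^2)$. ∎

**Lemma 4.** *For $\lambda\ge1$, $\ \mathcal E(\nu/\lambda)\le C\lambda^2\mathcal E(\nu)$ and $\mathcal E^*(\nu/\lambda)\le\lambda\,\mathcal E^*(\nu)$.*

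*Proof.* By joint convexity, shrinking a set toward a point of $K$ by a factor $t$ multiplies $h^2$ by at most $t$. Taking $t=1/\lambda$ proves the second claim.

For the first, let $T_0$ consist of $m\ge2$ states with pairwise $J\ge\delta$ and $\nu h^2\le\lambda\log m$. Suppose that $c_0\delta/(16\lambda^2)>\mathcal E(\nu)$. Let $T_{j+1}$ be a maximal subset of $T_j$ with pairwise $J\ge4^{j+1}\delta$. Since $J$ is bounded, $|T_j|=1$ for large $j$.

Assign each point of $T_j$ to a point of $T_{j+1}$ within $J\le4^{j+1}\delta$. Shrink each resulting cluster toward its center by $t_j=2^{-j}/(4\lambda)$. By Lemma 2(c), the shrunken cluster has pairwise $J>\mathcal E(\nu)$, and it has $\nu h^2\le t_j\lambda\log m$. By Eq. (1), it contains at most $m^{\lambda t_j}$ points. Hence $m\le\prod_jm^{\lambda t_j}=\sqrt m$, a contradiction. ∎

**Lemma 5.** *Every $h$-ball in $K$ of radius $r$ is covered by $e^V$ balls of radius $r/2$, where $V=Cd^2L$.*

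*Proof.* The ball is compact and convex. Let $\omega$ be its hedged point, let $q=p_\omega$, and put $|\Delta|_q^2=\int p_\Delta^2/q$. For $\rho$ in the ball, $p_\rho\le dq$, so

$$|\rho-\omega|_q^2\le4d\,h^2(\rho,\omega)\le16dr^2.$$

The set $G=\{p_\rho<q/4\}$ satisfies $\int_Gq\le4h^2(\rho,\omega)\le16r^2$. For another point $\sigma$ of the ball and $\Delta=\rho-\sigma$, Cauchy–Schwarz gives

$$h^2(\rho,\sigma)\le\int_{G^c}\frac{p_\Delta^2}{p_\rho}+\int_G|p_\Delta|\le4|\Delta|_q^2+4r|\Delta|_q.$$

This is less than $r^2/4$ when $|\Delta|_q\le r/20$. A volume argument in at most $d^2$ real dimensions provides such a net with at most $(1+160\sqrt d)^{d^2}$ points. ∎

The theorem of Le Cam and Birgé [8] states that any model with the covering property of Lemma 5 has an estimator $\tau$, based on $n$ samples, such that

$$\Pr\nolimits_\rho\big[nh^2(\rho,\tau)>C(V+x)\big]\le e^{-x}\qquad\text{for all }\rho\in K,\ x\ge0.\tag{9}$$

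We call $\tau$ the *pilot* estimator.

Lemma 5 also proves Eq. (6). Take $m$ states with $\nu h^2\le\log m$, and apply the lemma $j=\lceil(\log m)/V\rceil-1$ times. This leaves fewer than $m$ balls, so two of the states have $\nu h^2\le4^{1-j}(j+1)V\le4V$. By Lemma 3, their divergence is at most $CV\mathcal E_2(\nu)$.

## Appendix B: The lower bound

Take states $\rho_1,\dots,\rho_m$ with pairwise $J\ge\delta$ and $20LNh^2\le\log m$, and choose one uniformly at random. Let $\omega$ be the hedged point of their convex hull. Then $p_{\rho_i}\le dp_\omega$, and convexity gives $h^2(\rho_i,\omega)\le(\log m)/(20LN)$. By Eq. (8), the mutual information between the index and the data is at most

$$N\max_i\mathrm{KL}(p_{\rho_i}\|p_\omega)\le\tfrac1{10}\log m.$$

If a decoder finds the index with probability $s$, Fano's inequality gives

$$s\log(sm)+(1-s)\log\frac{(1-s)m}{m-1}\le\tfrac1{10}\log m.$$

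For $s\ge3/4$, the left side exceeds $0.13$ when $m=2$, and it exceeds $\frac34\log m-0.57$ when $m\ge3$. Both are impossible. So every decoder fails with probability at least $1/4$.

Given an estimator, decode to the $\rho_i$ nearest to $\hat\rho$ in $\sqrt J$. Failure implies $J(\rho,\hat\rho)\ge\delta/4$, and hence $D(\rho:\hat\rho)\ge\delta/2$. Thus $R_N\ge\delta/8$, which is the lower bound in Eq. (2).

For a seminorm, the same argument gives $R_N^*\ge\mathcal E^*(20LN)/8$. Lemma 4 then yields the lower bounds in Eqs. (3) and (4).

## Appendix C: The upper bound

We use the minimax theorem in the following form [16]. Suppose the model is dominated, the set of estimates is compact and convex, and the loss is nonnegative, convex and lower semicontinuous in the estimate. Then the minimax risk is attained, and it equals the supremum of the Bayes risks of finitely supported priors. All our losses qualify.

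So let $\rho$ have a finitely supported prior. Write $X_1,X_2,\dots$ for the outcomes and $X^t$ for the first $t$ of them. The next lemma is the hint-shortening argument.

**Lemma 6.** *Let $A\ge1$, let $S_0=\lceil C_0L/\log(2A)\rceil$ for a large absolute constant $C_0$, and let $\nu=N/[64A(S_0+1)]$. For some $S\le S_0$ there are sigma-fields $\mathcal G_0,\dots,\mathcal G_S$ and finitely valued random states $\kappa_0,\dots,\kappa_S\in K$ such that, with $\sigma_j=\mathbb E[\rho\,|\,\mathcal G_j]$:*

1. *$\sigma_0=\rho$, and each $\kappa_j$ is $\mathcal G_j$-measurable.*
2. *For $j<S$, $\kappa_j$ is also $\mathcal G_{j+1}$-measurable, and $\mathrm{dist}(\sigma_j,\kappa_j)\le\varepsilon(\nu)$.*
3. *$\kappa_S$ is a function of $X^N$, and $Z=1+\nu h^2(\sigma_S,\kappa_S)$ satisfies $\mathbb EZ\le9$ and $\mathbb EZ^2\le Cd^6$.*

*Proof.* If $N\le S_0$, then $\nu\le1$. Take $S=0$, let $\rho$ generate $\mathcal G_0$, and let $\kappa_0$ be any fixed state. Since $h^2\le2$, we have $Z\le3$.

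Otherwise let $S=S_0$ and $n=\lfloor N/(S+1)\rfloor$, so that $n\ge32A\nu$.

*Codebooks.* Fix a finite grid in $K$ such that every $\tau\in K$ has a rounding $[\tau]$ with $\nu h^2(\tau,[\tau])\le1$. For a grid point $\gamma$ and an integer $k\ge1$, consider the ball

$$\{\sigma\in K:\ 4\nu h^2(\sigma,\gamma)\le k\}.$$

Any two of its points have $\nu h^2\le k$. By Eq. (1), a subset with pairwise distances greater than $\varepsilon(\nu)$ has at most $e^k$ points. Fix a maximal such subset and call it the $(\gamma,k)$ codebook. Every point of the ball is within distance $\varepsilon(\nu)$ of a codeword.

*Initialization.* Put $t_0=n$. Let $\tau_0$ be the pilot estimate from $X^n$, and let $(\rho,X^n)$ generate $\mathcal G_0$.

At stage $j$ we will have a deterministic time $t_j$, a state $\tau_j$ that is a function of $X^{t_j}$, and a sigma-field $\mathcal G_j$ lying between those generated by $X^{t_j}$ and by $(\rho,X^{t_j})$. We track

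$$a_j=\nu\,\mathbb E\,h^2(\sigma_j,\tau_j).$$

Eq. (9) gives $a_0\le Cd^3$.

*The hint.* Let $k$ be the least positive integer with $4\nu h^2(\sigma_j,[\tau_j])\le k$. Then $k\le9+8\nu h^2(\sigma_j,\tau_j)$. Let $\kappa_j$ be the word nearest to $\sigma_j$ in the $([\tau_j],k)$ codebook. Let $i$ be its index, and put $U_j=(k,i)$.

Both $U_j$ and $\kappa_j$ are $\mathcal G_j$-measurable. Give the pair $(k,i)$ weight $e^{-2k}$. These weights sum to less than one, so Gibbs' inequality gives

$$H(U_j)\le2\,\mathbb Ek\le18+16a_j.$$

*Shortening the hint.* By the chain rule,

$$\sum_{t=t_j}^{t_j+n-1}I(U_j;X_{t+1}\,|\,X^t)\le H(U_j).$$

Choose $t_{j+1}$ in this range whose term is at most $H(U_j)/n$, and write $t=t_{j+1}$. Let $(U_j,X^t)$ generate $\mathcal G_{j+1}$, and put $\tau_{j+1}=\mathbb E[\rho\,|\,X^t]$. The codeword $\kappa_j$ is determined by $U_j$ and $X^{t_j}$, so it is $\mathcal G_{j+1}$-measurable.

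Since $U_j$ is a function of $(\rho,X^{t_j})$, the outcome $X_{t+1}$ is independent of $(U_j,X^t)$ given $\rho$. By linearity of the Born rule, its density given $(U_j,X^t)$ is $p_{\sigma_{j+1}}$. Its density given $X^t$ alone is $p_{\tau_{j+1}}$. Therefore

$$\mathbb E\,h^2(\sigma_{j+1},\tau_{j+1})\le\mathbb E\,\mathrm{KL}(p_{\sigma_{j+1}}\|p_{\tau_{j+1}})=I(U_j;X_{t+1}\,|\,X^t)\le\frac{H(U_j)}n.$$

Both conditional means lie in $K$ because $K$ is convex, so the construction can continue. We have shown that

$$a_{j+1}\le1+\frac{a_j}{2A}.$$

*Termination.* It follows that $a_S\le2+a_0(2A)^{-S}\le3$, and $t_S\le(S+1)n\le N$. Put $\kappa_S=[\tau_S]$. Then $Z\le3+2\nu h^2(\sigma_S,\tau_S)$, so $\mathbb EZ\le9$.

Finally, $h^4(\cdot,\tau_0)$ is convex, and both $\sigma_S$ and $\tau_S$ are conditional means of $\rho$ given information that includes $\tau_0$. By Jensen's inequality, $\mathbb Eh^4(\sigma_S,\tau_0)$ and $\mathbb Eh^4(\tau_S,\tau_0)$ are at most $\mathbb Eh^4(\rho,\tau_0)$. By Eq. (9) this is at most $CV^2/n^2$. Hence $\mathbb EZ^2\le Cd^6$. ∎

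We now add up the errors. Let $B$ be a Bregman divergence. If $\omega$ is $\mathcal G_j$-measurable, then

$$\mathbb EB(\rho:\omega)=\mathbb EB(\rho:\sigma_j)+\mathbb EB(\sigma_j:\omega).$$

Let $\omega_j\in K$ be any function of $\kappa_j$. Applying the identity with $\omega=\omega_{j-1}$ shows that $\mathbb EB(\rho:\sigma_j)\le\mathbb EB(\rho:\omega_{j-1})$. Applying it with $\omega=\omega_j$ and summing over $j$ gives

$$\mathbb EB(\rho:\omega_S)\le\sum_{j=0}^S\mathbb EB(\sigma_j:\omega_j).\tag{10}$$

The left side is the average risk of a genuine estimator, because $\omega_S$ depends only on the data.

*Proof of Theorem 1.* Use Lemma 6 with $A=1$ and $\mathrm{dist}=\sqrt J$. Then $S\le CL$ and $\nu\ge N/(CL)$. Put $\epsilon=\mathcal E(\nu)$, and let $\omega(\kappa)$ be the hedged point of the convex set $\{\sigma\in K:J(\sigma,\kappa)\le\epsilon\}$.

Suppose $J(\sigma,\kappa)\le a\epsilon$ with $a\ge1$. By convexity, $\kappa+(\sigma-\kappa)/a$ lies in that set, so $\sigma\preceq ad\,\omega(\kappa)$. The triangle inequality gives $J(\sigma,\omega(\kappa))\le4a\epsilon$. By Lemma 2(b),

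$$D(\sigma:\omega(\kappa))\le Ca\,(L+\log a)\,\epsilon.$$

Apply Eq. (10) with $B=D$ and $\omega_j=\omega(\kappa_j)$. For $j<S$ we may take $a=1$. For $j=S$, Lemma 3 lets us take $a=10Z$, and Jensen's inequality gives

$$\mathbb E[Z\log Z]\le\mathbb EZ\cdot\log(\mathbb EZ^2/\mathbb EZ)\le CL.$$

Each of the $S+1$ terms is thus at most $CL\epsilon$. So every finitely supported prior has Bayes risk at most $CL^2\mathcal E(\nu)$. The minimax theorem gives Eq. (2), and Lemma 4 gives Eq. (3). ∎

## Appendix D: Other error metrics

Here we prove the upper bounds in Theorem 2. We use Lemma 6 with the seminorm distance and write $\varepsilon=\mathcal E^*(\nu)$. By Lemma 3, $\mathbb E\|\sigma_S-\kappa_S\|^2\le90\varepsilon^2$.

*Any seminorm.* Since $\kappa_j$ is $\mathcal G_{j+1}$-measurable, Jensen's inequality gives $\mathbb E\|\sigma_{j+1}-\kappa_j\|\le\mathbb E\|\rho-\kappa_j\|$. Therefore

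$$\mathbb E\|\rho-\sigma_{j+1}\|\le2\,\mathbb E\|\rho-\kappa_j\|\le2\,\mathbb E\|\rho-\sigma_j\|+2\varepsilon.$$

It follows that $\mathbb E\|\rho-\kappa_S\|\le C2^S\varepsilon$. Choose $A=e^{\sqrt L}$, so that $S_0\le C\sqrt L$. By Lemma 4, $\varepsilon\le64A(S_0+1)\,\mathcal E^*(N)$. The minimax theorem gives $R_N^*\le e^{C\sqrt L}\mathcal E^*(N)$.

*Trace norm.* We avoid the factor $2^S$ by introducing a Bregman divergence. Let $p=1+1/L$, so that the Schatten norms obey $\|\cdot\|_p\le\|\cdot\|_1\le e\|\cdot\|_p$. Ball, Carlen and Lieb [17] proved that, for $1<p\le2$,

$$\|X+Y\|_p^2+\|X-Y\|_p^2\ge2\|X\|_p^2+2(p-1)\|Y\|_p^2.$$

Fix $\gamma\in K$, and let $B$ be the Bregman divergence of $\|\cdot-\gamma\|_p^2$. Then

$$L^{-1}\|\sigma-\kappa\|_p^2\le B(\sigma:\kappa)\le2\|\sigma-\kappa\|_p\,\big(2\|\sigma-\gamma\|_p+\|\sigma-\kappa\|_p\big).$$

The lower bound follows from the cited inequality. The upper bound holds because the gradient at $\sigma$ has dual norm $2\|\sigma-\gamma\|_p$.

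Take $A=1$ and write $\varepsilon_N$ for the resulting value of $\varepsilon$. Apply Eq. (10) with $\omega_j=\kappa_j$. Using Cauchy–Schwarz and $\mathbb E\|\sigma_j-\gamma\|_p^2\le\mathbb E\|\rho-\gamma\|_p^2$, we obtain

$$\mathbb E\|\rho-\kappa_S\|_p^2\le CL^2\varepsilon_N\Big(\sqrt{\mathbb E\|\rho-\gamma\|_p^2}+\varepsilon_N\Big).$$

Let $r_N^2$ be the minimax risk for the loss $\|\cdot\|_p^2$. Given $2N$ samples, let $\gamma$ be the minimax estimate from the first $N$. Apply the last bound to the resulting posterior and the remaining samples. Averaging and using the minimax theorem gives

$$r_{2N}^2\le CL^2\varepsilon_N(r_N+\varepsilon_N).$$

Lemma 3 gives $r_1\le C\varepsilon_1$, and Lemma 4 gives $\varepsilon_N\le2\varepsilon_{2N}$. By induction, $r_N\le C'L^2\varepsilon_N$ whenever $N$ is a power of two, for a large absolute $C'$. Monotonicity in $N$ and Lemma 4 now give $R_N^*\le CL^3\mathcal E^*(N)$ for all $N$. ∎

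## Appendix E: Pointwise risk

To prove Theorem 3, compute the pilot estimate from $\lfloor N/2\rfloor$ samples. Round it to a fine finite grid and call the result $\tau$. By Eq. (9), there is an absolute $C_1\ge1$ such that $z=1+Nh^2(\rho,\tau)$ satisfies

$$\Pr[z>C_1(d^2L+x)]\le e^{-x}.$$

Put $w=2C_1d^2L$ and $C_*=8C_1$. Let $T=\{\sigma\in K:Nh^2(\sigma,\tau)\le w\}$, with hedged point $\omega$. Let $\hat\sigma\in T$ be the minimax estimate for $T$ from the remaining samples. The estimator is

$$\hat\rho=(1-w^{-6})\,\hat\sigma+w^{-6}\,\omega.$$

Let $\epsilon$ be the packing modulus of $K_\rho$ at $\nu=N$. We first prove a crude bound that always holds.

Every $\sigma\in T$ has $Nh^2(\rho,\sigma)\le4zw$. Shrinking $\sigma$ toward $\rho$ by $t=1/(6zw)$ gives a point of $K_\rho$ with $Nh^2\le\log2$. Lemma 2(c), with center $\rho$, then gives $J(\rho,\sigma)\le Cz^2w^2\epsilon$. Also $\tau+(\rho-\tau)/z\in T$, so

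$$\rho\preceq zd\,\omega\preceq zdw^6\hat\rho.$$

By Lemma 2(b), both $D(\rho:\omega)$ and $D(\rho:\hat\rho)$ are at most $Cz^3w^3\epsilon$.

The event $z>w$ therefore contributes at most $Cw^6e^{-d^2L}\epsilon\le C\epsilon$ to the risk.

On the event $z\le w$ we have $\rho\in T\subseteq K_\rho$. Convexity gives $D(\rho:\hat\rho)\le D(\rho:\hat\sigma)+C\epsilon$. Theorem 1 and Lemma 4, applied to $T$, bound the conditional risk of $\hat\sigma$ by $CL^4\epsilon$.

The total risk is thus at most $CL^4\epsilon$. By Theorem 1 applied to $K_\rho$, this is at most $CL^6R_N(K_\rho)$. ∎

## Appendix F: Evaluating the formula

*Qubits and rebits.* Take $\Lambda=\mathrm{id}$ and $N\ge2$. By Eqs. (3) and (6), $R_N\asymp\mathcal E_2(N)$. Consider two states whose midpoint has smaller eigenvalue $p$. In its eigenbasis, let their difference have diagonal entries $\pm x$ and off-diagonal modulus $y$. Positivity requires $|x|\le2p$ and $y^2\le4p$, and every such $x$ is allowed when $y=0$. Lemma 2(a) and Eq. (5) give

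$$J\asymp x^2/p+y^2\log(1/p),\qquad h^2\asymp f(p)\,x^2+y^2.$$

For the uniform POVM, $f(p)$ is the average of $\cos^2\theta/[1+(1-2p)\cos\theta]$. This is of order $\log(1/p)$ on the sphere and $p^{-1/2}$ on the circle. The $y$ term contributes at most $C(\log N)/N$. The $x$ term contributes

$$\sup_p\ \min\{p,\ 1/(Npf(p))\},$$

which is of order $(N\log N)^{-1/2}$ for a qubit and $N^{-2/3}$ for a rebit.

*Low visibility.* Let $d$ be a power of two, let $K$ contain all states, and let $\Lambda=\mathrm{id}$. Let $g$ be the vector of coherences between the level $|0\rangle$ and its orthogonal complement. The apparatus multiplies $g$ by $v$, where $0<v\le d^{-5}$. It then measures a uniformly random Pauli operator and flips the result with probability $1/4$.

Split a difference of states as $\Delta=\Delta_0+\Delta_1$, where $\Delta_0$ is block diagonal and $\Delta_1=|0\rangle\langle\xi|+|\xi\rangle\langle0|$ with $\xi\perp|0\rangle$. Every outcome probability is of order $d^{-2}$, so

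$$Nh^2\asymp\big(\|\Delta_0\|_2^2/v^2+|\xi|^2\big)/s^2,\qquad s^2=d/(v^2N).$$

For $d^{-3/2}\le s\le1$ we show that $cs^{2/3}\le\mathcal E(N)\le CLs^{2/3}$, which proves Eq. (7). Put $j=\min(d-1,\lceil s^{-2/3}\rceil)\asymp s^{-2/3}$.

For the lower bound, take $4^j$ points $u$ in the unit ball of $\mathbb C^j$, separated by $1/2$, and form the states

$$\frac1{j+1}\begin{pmatrix}1&cu^\dagger\\ cu&I_j\end{pmatrix}.$$

For small $c$ they have $Nh^2\le Cc^2/(j^2s^2)\le\log4^j$. By Lemma 2(a), their pairwise divergences are at least of order $1/j$.

For the upper bound we may assume $d$ is large. Take $m$ states with $Nh^2\le k=\log m$. Fannes' continuity bound for the entropy implies

$$J\le CL\,(\|\Delta\|_1+1/d).\tag{11}$$

If $k>Cd^2L$, a volume argument gives two states with $\|\Delta\|_1\le1/d\le s^{2/3}$, and we are done. Otherwise every pair has $\|\Delta_0\|_1\le\eta$, where $\eta=Cd^{-3}$.

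Let $P$ project onto the top $j$ eigenvectors of the lower diagonal block of $\rho_1$, and let $P'$ be its complement within that block. Then $\|P'\rho_iP'\|\le1/j+\eta$ for all $i$. The $m$ vectors $Pg_i$ lie in a ball of radius $Cs\sqrt k$ in $\mathbb R^{2j}$. By volume, some pair $\rho,\sigma$ has

$$|P\xi|\le Cs\sqrt k\,\min(1,j/k)\le Cs\sqrt j\le Cs^{2/3}.$$

If $|P'\xi|\le|P\xi|$, Eq. (11) finishes the proof.

Otherwise put $\omega=\rho+\sigma+2\eta I$, $x=\omega^{-1/2}|0\rangle$ and $y=\omega^{-1/2}|\xi\rangle$. Since $\pm\Delta_1\preceq\omega$, we have $\|xy^\dagger+yx^\dagger\|\le1$. Hence $|x||y_\perp|\le1$, where $y_\perp$ is the part of $y$ orthogonal to $x$. Also $P'\xi=P'\omega^{1/2}y_\perp$. Therefore

$$|x|^2|\xi|^2\le2|x|^2|P'\xi|^2\le2\|P'\omega P'\|\le C/j.$$

In an eigenbasis of $\omega$, the form $Q_\omega$ weights the $(a,b)$ entry by $\log(\omega_a/\omega_b)/(\omega_a-\omega_b)\le CL/\max(\omega_a,\omega_b)$. Thus $Q_\omega(\Delta_1)\le CL|x|^2|\xi|^2\le CL/j$, while $Q_\omega(\Delta_0)\le\eta$. Adding $\eta I$ to both states changes $J$ by at most $CdL\eta$, and the proof of Lemma 2(a) does not use normalization. So $J(\rho,\sigma)\le CL/j\le CLs^{2/3}$, as claimed.

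*A logarithm is necessary.* Let $d=2n$. Let $K$ consist of the diagonal states with entries $(1\pm\theta_i/2)/(2n)$, where $\theta\in[-1,1]^n$, and measure in the diagonal basis. Let $\Lambda$ randomly exchange the two levels of pair $i$, so that $\theta_i\mapsto\theta_i/\sqrt i$. Then

$$h^2\asymp\frac1n\sum_i(\theta_i-\theta_i')^2,\qquad J\asymp D\asymp\frac1n\sum_i\frac{(\theta_i-\theta_i')^2}i.$$

For $N\ge n$, Assouad's lemma with $\theta_i=\pm c\sqrt{n/N}$ gives $R_N\ge(c/N)\sum_i1/i\ge cL/N$.

Now take $m$ points admissible in Eq. (1) with $\nu=N$. They lie in a Euclidean ball of radius $r$, where $r^2=Cn(\log m)/N$. Put $j=\lfloor\frac12\log m\rfloor$. If $j=0$, every pair has $J\le C/N$.

Otherwise rescale coordinate $i$ by $i^{-1/2}$, padding with zeros if $j>n$. The first $j$ coordinates lie in an ellipsoid with semiaxes $r/\sqrt i$. By volume, it holds at most $\prod_{i\le j}3\sqrt{j/i}<e^{2j}\le m$ points separated by $r/\sqrt j$. The remaining coordinates contribute at most $4r^2/j$ to any squared distance. So some pair has $J\le Cr^2/(jn)\le C/N$.

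Hence $\mathcal E(N)\le C/N$, and $R_N\ge cL\,\mathcal E(N)$ for this problem. ∎
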